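# On the Optimal Noise Gain of Iteration-Limited Newton-Type Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly a nonlinear observer must amplify measurement noise when it can afford only $d$ iterations per sample. The dynamics are known, and an iteration is one forward and one adjoint evaluation of a time-varying observability mapping. The results are local and worst-case over $n$-dimensional systems with Lipschitz constant $L>1$, entropy bound $S$, and observability condition number at most $\kappa$. Let $d^*=\log L/\log\frac{\kappa+1}{\kappa-1}$. For $d>d^*$, the noise gain can be bounded independently of $n$. For $d<d^*$ and large $S$, the optimal gain of deterministic observers that re-evaluate boundedly many recent windows is $e^{S/d}$, in geometric time average and up to a factor $O(\sqrt n)$. The lower bound allows unlimited memory and arithmetic, and it persists under any fixed positive bound on the variation of the Jacobian. Without that variation bound, the error below $d^*$ remains exponential in $S$ for randomized observers with access to all past windows, even under white Gaussian noise.

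## I. Introduction

We study state estimation for the sampled nonlinear system
$$x_{k+1}=F(x_k,u_k),\qquad y_k=h(x_k,u_{k-1}),\tag{1}$$
with state $x_k\in\mathbb R^n$, known input $u_k$, and an output $y_k\in\mathbb R^p$ that is measured with noise. The output function may depend on the input being applied. We stack $N$ consecutive measurements and index each window by its first instant. This gives
$$x_{k+1}=F_k(x_k),\qquad Y_k=H_k(x_k)+V_k,\tag{2}$$
where $F_k=F(\cdot,u_k)$, the map $H_k:\mathbb R^n\to\mathbb R^{Np}$ is the *observability mapping* for the inputs in the window, and $V_k$ is the noise. Primes denote Jacobians.

A Newton-type observer [3] estimates $x_k$ by applying a few iterations to the equation $H_k(w)=Y_k$. Fast moving horizon estimators work in the same way [4], [5]. Their analyses give sufficient conditions for particular algorithms. Stability for any number of iterations is also known, provided that a robust auxiliary observer is already available [6].

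The Iteratively Preconditioned Gradient-Descent (IPG) observer of Chakrabarti and Chopra [2] was proposed to reduce the noise sensitivity of such methods. For $Np=n$ and unit step size, it repeats
$$w\leftarrow w-K\big(H_k(w)-Y_k\big),\qquad K\leftarrow K-\alpha\big(H_k'(w)K-I\big),\tag{3}$$
and it carries the preconditioner $K$ to the next sample. In [1], they prove local linear convergence without noise. Their conditions include slow variation of $H_k'$ and more than $\log L/\log(1/\rho)$ iterations per sample, where $L$ bounds $\|F_k'\|$ and $\rho$ bounds $\|I-\alpha H_k'\|$. They leave the effect of measurement noise open.

Behind this work lies a question that concerns every such method: *for a given computational budget per sample, how robust can an observer be, and how much can a learned preconditioner add?*

Two existing theories come close to this question. Data-rate theorems [7], [8] and signal-to-noise bounds [9] relate instability to the information that reaches the observer. Here all the information arrives, and an exact least-squares solution has small-noise gain at most one in the normalization used below.

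Oracle lower bounds [10], [11], including recent ones for randomized linear solvers [12], [13], concern one static problem and last for at most $n$ queries. For time-varying optimization, the bound in [14] holds for all time but requires infinite dimension, and the bound in [15] concerns minimal-order linear filters. To our knowledge, none of these results determines the noise gain of an iteration-limited observer.

**Summary of Our Contributions:** For the systems and the cost model of Section II, we prove that the optimal gain changes abruptly at a critical budget $d^*$. Above $d^*$, gradient descent with Chebyshev steps has a dimension-free gain. Below $d^*$, the best deterministic observer with a bounded horizon satisfies
$$d\cdot\log(\text{noise gain})=\text{entropy}+O(\log n)$$
in time average. Conditioning has no effect on the leading term, and neither does a fixed bound on the variation of the Jacobian. We give an observer that attains this law locally. We also prove that randomization, unlimited horizon and white noise do not move the threshold.

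The lower bound builds on the resisting-oracle chain of [10], [11], which was adapted to time-varying problems in [14]. Our new step is to reuse the directions of the chain forever in a finite-dimensional space, and to hide the resulting inconsistencies in exponentially small noise. The matching observer combines ellipsoidal filtering [18] with the identity behind Polyak's step size [19].

## II. Assumptions and Prior Results

Norms are Euclidean or spectral, and logarithms are natural. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in decreasing order.

### A. Assumptions

**Assumption 1.** The inputs lie in a compact set and keep the state in a compact convex set $\mathcal O$. We write $W$ for the closed $R_0$-neighborhood of $\mathcal O$, where $R_0>0$.

**Assumption 2.** We have $Np\ge n$, and the singular values of $H_k'$ lie in $[1,\kappa]$ on $W$, where $\kappa>1$.

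**Assumption 3.** The Jacobians $F_k'$ and $H_k'$ are $\gamma$-Lipschitz on $W$.

**Assumption 4.** On $W$, we have $\|F_k'\|\le L$ and $\sum_i\log\max\{1,\sigma_i(F_k')\}\le S$, where $L>1$ and $S\le n\log L$.

Let $\Sigma$ be the class of systems satisfying these assumptions with given $n,L,S,\kappa,\gamma,R_0$ and any $N,p$. Assumptions 1–3 quantify the usual invariance, rank and smoothness hypotheses [1], [3]. The lower bound $1$ in Assumption 2 fixes the output units. No sign condition is placed on the Jacobian. The number $S$ bounds the growth of volumes and is a standard entropy bound [8]. The choice $S=n\log L$ imposes nothing beyond the Lipschitz condition.

We next specify the cost of computation.

**Definition 1.** A *call* to $H_j$ has two stages. First, the observer chooses $w$ and receives either $H_j(w)$ or one product $H_j'(w)z$, for a vector $z$ of its choice. It then chooses $v$ and receives $H_j'(w)^Tv$.

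An observer with *budget* $d\in\{1,2,\dots\}$ and *horizon* $A\in\{1,2,\dots,\infty\}$ is given the class constants, an initial estimate, and a bound $\epsilon>0$ on all $\|V_k\|$. At each instant $k\ge0$, it receives $Y_k$ and full knowledge of the maps $F_j$ with $j<k$. It makes at most $d$ calls to maps $H_j$ with $k-A<j\le k$, and then outputs $w_k$. Its memory and all its other computations are unrestricted. It is deterministic unless stated otherwise.

One call suffices for the value and gradient of $\frac12\|H_j(w)-Y_j\|^2$. The horizon limits only which maps may be evaluated again. All past data and answers may be retained.

A run is *$\delta$-small* if its initial error and its noise bound $\epsilon$ are at most $\delta$. Its *noise gain* at instant $k$ is
$$G_k=\|w_k-x_k\|/\epsilon .$$
Propagating $w_k$ to the end of the window multiplies a sufficiently small error by at most $L^{N-1}$. Finally, we define
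$$\rho=\frac{\kappa-1}{\kappa+1},\qquad d^*=\frac{\log L}{\log(1/\rho)} .$$

### B. Prior Results

**Lemma 1 (Chebyshev steps [16]).** For every $t\ge1$, there are $\alpha_1,\dots,\alpha_t\in(0,1]$ such that $\pi(\lambda)=\prod_i(1-\alpha_i\lambda)$ satisfies $|\pi|\le2\rho^t$ on $[1,\kappa^2]$.

**Lemma 2 (Conditioning a Haar matrix).** Let $Q$ be a uniformly random orthogonal matrix, queried adaptively through products with $Q$ and $Q^T$. Each query reveals a pair $(a,Qa)$. Let $\mathcal U$ be the span of the first members of these pairs. Given the answers, $Q|_{\mathcal U^\perp}$ is a uniformly random isometry onto $(Q\mathcal U)^\perp$.

For products with $Q$, this is [12, Theorem 3.1]; see also [13, Lemma 3]. The two-sided form follows one query at a time, because the inverse of a uniformly random isometry is uniformly random.

We also use eigenvalue interlacing for rank-one updates, and Horn's inequality $\prod_{i\le j}\sigma_i(XY)\le\prod_{i\le j}\sigma_i(X)\sigma_i(Y)$ [17].

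## III. Noise Gain of Iteration-Limited Observers

For $P\succeq0$, let $[P]$ be obtained by raising every eigenvalue below $1$ to $1$. For $P\succ0$, write $\|x\|_{P^{-1}}^2=x^TP^{-1}x$. The next lemma shows that a suitable scalar measurement shifts the axes of an uncertainty ellipsoid by one place, with a bounded total excess.

**Lemma 3.** Let $P\succeq I$, $\|g\|\le\kappa$ and $g^TPg\ge\lambda_1(P)/36$. Put $\hat P=(P^{-1}+gg^T)^{-1}$ and $\lambda_{n+1}(P)=1$. Then, for $1\le i\le n$,
$$\log\lambda_i([\hat P])=\log\lambda_{i+1}(P)+\eta_i,$$
where $\eta_i\ge0$ and $\sum_i\eta_i\le\bar\eta:=\log\big(36(1+\kappa^2)\big)$.

*Proof.* Interlacing gives $\lambda_i(\hat P)\ge\lambda_{i+1}(P)\ge1$ for $i<n$. Hence every $\eta_i$ is nonnegative, and only the last eigenvalue can be raised. That eigenvalue is at least $1/(1+\kappa^2)$. Therefore
$$\det[\hat P]\le(1+\kappa^2)\frac{\det P}{1+g^TPg}\le e^{\bar\eta}\,\frac{\det P}{\lambda_1(P)} .$$
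Taking logarithms gives the bound on the sum. ∎

Below, $C$ denotes constants that depend only on $L,\kappa,d$, and in (ii) also on $\nu$. The radius $\delta$ in (i) and (iii) may depend on $d$ and on all the class constants.

**Theorem 1.** The following statements hold for the class $\Sigma$.

(i) If $d>d^*$, there are an observer with horizon at most $C$ and a $\delta>0$ such that every $\delta$-small run satisfies $\limsup_kG_k\le C$.

(ii) Let $d<d^*$, $\nu>0$ and $S\ge C$. For every observer with horizon $A\le\infty$ and every $\delta>0$, there is a $\delta$-small run, with initial error at most $\epsilon$, such that for all sufficiently large $k$,
$$\log G_k\ \ge\ \max\Big\{\frac Sd-3A\log L,\ \frac S{3d}\Big\}-C .\tag{4}$$
The system in this run is affine in the state, has $N=1$ and $p=n$, and satisfies
$$\|I-(1-\rho)H_k'\|\le\rho,\qquad\|H_{k+1}'-H_k'\|\le\nu .\tag{5}$$

(iii) For every $d\ge1$, there are an observer with horizon $1$ and a $\delta>0$ such that every $\delta$-small run satisfies
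$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\log G_k\le\frac Sd+\frac12\log n+C,\tag{6}$$
$$\limsup_{k\to\infty}\log G_k\le\frac{n\log L}d+C\sqrt n .\tag{7}$$

*Proof.* We prove the three statements in order.

**Part 1: A bounded gain above the threshold.**

Since $L\rho^d<1$, there is a least integer $M$ with $2(L\rho^d)^M\le\frac12$. Divide time into blocks of $M$ samples. In the block that starts at instant $k$, begin from the current prediction of $x_k$ and perform the $dM$ steps
$$w\leftarrow w-\alpha_iH_k'(w)^T\big(H_k(w)-Y_k\big)$$
of Lemma 1. Propagate the result through $M$ steps of the dynamics to start the next block. During the block, output the propagated starting prediction. This observer has budget $d$ and horizon $M$.

Let $J=H_k'(x_k)$. By Assumption 3, the gradient used above equals
$$J^TJ(w-x_k)-J^TV_k+O\big((\|w-x_k\|+\epsilon)^2\big).$$
So a starting error $e$ becomes
$$\pi(J^TJ)e+\big(I-\pi(J^TJ)\big)J^\dagger V_k+O\big((\|e\|+\epsilon)^2\big),\tag{8}$$
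where $\|J^\dagger\|\le1$ and the implied constant depends only on $\kappa,\gamma,dM$.

Let $e_j$ be the norm of the starting error in block $j$. When $e_j+\epsilon$ is small, all iterates stay in $W$ and the remainder in (8) is at most $(e_j+\epsilon)/(4L^M)$. Then
$$e_{j+1}\le\tfrac34e_j+2L^M\epsilon .$$
For small $\delta$, induction gives $e_j\le8L^M\delta$, so the required smallness persists. Hence $\limsup_je_j\le8L^M\epsilon$ and $\limsup_kG_k\le8L^{2M}$.

**Part 2: The lower bound.**

We build the system while the observer runs, and then check that one fixed system explains all the answers.

*Parameters.* Let $r=\lfloor S/\log L\rfloor\le n$, and let $\Pi$ be the projector onto $\mathbb R^r\subset\mathbb R^n$. Put $\theta=L^{-1/d}$ and $\bar\theta=(\theta+\rho)/2$. Since $d<d^*$, we have $\theta<\bar\theta<\rho$. Choose the least integer $\ell\ge1$ for which $\chi=\bar\theta^\ell/(1-\bar\theta)$ satisfies
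$$6\chi\le\rho-\bar\theta,\qquad d/\ell+12\chi\le(1-\rho)\nu .\tag{9}$$
We select integers $b$, $m$ and $D=b+2\ell+d$ as follows.

- *Case I:* the first term of the maximum in (4) is strictly larger. Put $a=dA$, $b=a+\ell$ and $m=r-1-3D$. Here $a<2(r+1)/9$, so $m\ge b$ when $S\ge C$.
- *Case II:* otherwise. Let $m=b$ be the largest integer for which $3D\le r-1$.

In both cases, $(m/d)\log L$ is at least the maximum in (4) minus a constant.

For an integer $s_0\ge0$, define the amplitudes
$$c_s=\theta^s(\theta/\bar\theta)^{\max\{s_0-s,\,0\}},\qquad s\in\mathbb Z .$$
They satisfy $c_s\le\theta^s$, $c_{s+1}/c_s\le\bar\theta$ and $\sum_{i\ge\ell}c_{s+i}\le\chi c_s$. Set
$$\epsilon=4\kappa\tau\theta^m/(1-\theta),\tag{10}$$
with $\tau>0$ so small that $\epsilon\le\delta$. Then take $s_0$ so large that $\tau c_0/(1-\bar\theta)\le\epsilon$. The initial estimate is $0$.

*The chain.* We may assume that the observer makes exactly $d$ calls at instant $k$, numbered $dk+1,\dots,dk+d$. Our maps $H_k$ will be linear. Thus call $t$ requests a product with some vector $z_t$, followed by a transposed product with some vector $v_t$. Let $g_t$ denote the second answer.

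Start with orthonormal vectors $q_{-\ell},\dots,q_0\in\mathbb R^r$. Once $z_t$ is announced, choose a unit vector $q_t\in\mathbb R^r$ by the following rules, omitting vectors that do not exist.

- (R1) The vector $q_t$ is orthogonal to $q_s$, $v_s$ and $z_{s+1}$ for $t-D\le s<t$.
- (R2) In Case I, it is also orthogonal to $g_s$ for $t-m\le s<t$.
- (R3) If $t=dk+d+1$ with $k\ge0$, its sign is chosen so that $q_t^Tw_k\le0$.

There are at most $r-1$ linear conditions, so this choice is possible for every $t$. Any $D+1$ consecutive chain vectors are orthonormal. Consequently, if an index set $\mathcal I$ contains $t$ and no index below $t-D$, then
$$q_t^T\sum_{s\in\mathcal I}c_sq_s\ge(1-\chi)c_t\ge c_t/2 .\tag{11}$$

*The answers.* Let $\omega(i)=\max\{0,\,1-\operatorname{dist}(i,[0,b])/\ell\}$, and define
$$B_k=I-\sum_s\omega(s-dk)\frac{c_{s+1}}{c_s}\,q_{s+1}q_s^T .$$
The sum is a weighted shift on orthonormal vectors, and so is $B_{k+1}-B_k$. Hence
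$$\|I-B_k\|\le\bar\theta,\qquad\|B_{k+1}-B_k\|\le d/\ell .\tag{12}$$

If call $t$ is made to $H_j$, we answer with $B_jz_t/(1-\rho)$ and $g_t=B_j^Tv_t/(1-\rho)$. These answers involve no future choice. Indeed, $t>dj$, and $B_j$ contains only vectors $q_s$ with $s\le dj+b+\ell$. By (R1), those with $s\ge t$ are orthogonal to $z_t$, and those with $s>t$ are orthogonal to $v_t$. So only $q_s$ with $s\le t$ appear in the answers.

The data and dynamics shown to the observer are
$$Y_k=\frac{\tau L^kc_{dk}}{1-\rho}\,q_{dk},\qquad F_k(x)=L\Pi x+u_k,\qquad u_k=-\tau L^{k+1}\sum_{s=dk}^{dk+d-1}c_sq_s .$$
Both $Y_k$ and $F_{k-1}$ are determined before the calls of instant $k$. This defines the infinite interaction, and with it the trajectory
$$x_k=\tau L^k\sum_{s\ge dk}c_sq_s .$$
We have $x_{k+1}=F_k(x_k)$ and $\|x_0\|\le\epsilon$. Since $L^kc_{dk+i}\le\theta^i$, the states and inputs are bounded.

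*The true observability mappings.* Define
$$\tilde x_k=\sum_{s=dk}^{dk+m}c_sq_s,\qquad \xi_k=\sum_{s=dk+b}^{dk+m}c_sq_s .$$
For $dk\le s<dk+b$, we have $B_k(c_sq_s)=c_sq_s-c_{s+1}q_{s+1}$. Summing these identities gives
$$\zeta_k:=B_k\tilde x_k-c_{dk}q_{dk}=B_k\xi_k-c_{dk+b}q_{dk+b},\qquad\|\zeta_k\|\le3\sum_{s\ge dk+b}c_s .\tag{13}$$
We take $H_k(x)=\tilde B_kx/(1-\rho)$. In Case II, we set $\tilde B_k=B_k$. In Case I, we set
$$\tilde B_k=B_k-\frac{\zeta_k\,q_{dk+a}^T}{q_{dk+a}^T\tilde x_k},\qquad\text{so that}\quad\tilde B_k\tilde x_k=c_{dk}q_{dk}.\tag{14}$$
By (11), (13) and $b=a+\ell$, the correction in (14) has norm at most $6\chi$.

The correction changes no answer. In Case I, a call $t$ to $H_k$ satisfies $dk<t\le dk+a$. Hence $q_{dk+a}^Tz_t=0$ by (R1). Moreover,
$$\zeta_k^Tv_t=(1-\rho)\,\xi_k^Tg_t-c_{dk+b}\,q_{dk+b}^Tv_t=0,$$
where the first term vanishes by (R2) and the second by (R1). The observer is deterministic, so it repeats the same interaction on the fixed system $(F_k,H_k)$ with noise $V_k=Y_k-H_k(x_k)$.

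Relations (9) and (12) now give (5). In particular, the singular values of $H_k'$ lie in $[1,(1+\rho)/(1-\rho)]=[1,\kappa]$. Assumption 4 holds because $r\log L\le S$, and Assumptions 1 and 3 are immediate. To put the system in the form (1), append to $u_{k-1}$ a coordinate $1/(k+1)$ that selects $H_k$.

*Noise and error.* In Case I, (14) shows that only the terms of $x_k$ with $s>dk+m$ contribute to $V_k$. In Case II, the defect (13) also contributes, with $b=m$. Since $1/(1-\rho)\le\kappa$, both cases give
$$\|V_k\|\le4\kappa\tau L^k\sum_{s\ge dk+m}c_s\le\epsilon .$$
For $dk\ge s_0$ and $t=dk+d+1$, rule (R3) and (11) give
$$\|x_k-w_k\|\ge q_t^T(x_k-w_k)\ge\tau\theta^{d+1}/2 .$$
Dividing by (10), we obtain
$$G_k\ge\frac{(1-\theta)\theta^{d+1}}{8\kappa}\,L^{m/d},$$
which proves (4).

**Part 3: An observer that attains the bound.**

Put $\beta=1+1/n$, $\epsilon_k=\max\{\epsilon,\delta\beta^{-k}\}$ and $\varsigma_k=8\sqrt n\,\epsilon_k$. The observer keeps a center $w$ and a matrix $P\succeq I$ such that
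$$\|x_k-w\|_{P^{-1}}\le\varsigma_k .\tag{15}$$
It starts from the initial estimate and $P=I$. Let $R=\varsigma_k\sqrt{\lambda_1(P)}$, which bounds $\|x_k-w\|$. We first suppose that
$$3R\le R_0,\qquad\tfrac92\gamma R^2\le\epsilon_k/n\tag{16}$$
at every step, and verify this afterwards.

*Correction, performed $d$ times per sample.* Let $e$ be a leading unit eigenvector of $P$. Use one call to compute
$$\tilde w=w+2Re,\qquad f=H_k(\tilde w)-Y_k,\qquad g=H_k'(\tilde w)^Tf/\|f\| .$$
With $\hat P=(P^{-1}+gg^T)^{-1}$, update
$$w\leftarrow w+\hat Pg\big(g^T(\tilde w-w)-\|f\|\big),\qquad P\leftarrow\beta[\hat P].\tag{17}$$

We check that (15) is preserved. We have $R\le\|\tilde w-x_k\|\le3R$. By (16), $f$ differs from $H_k'(\tilde w)(\tilde w-x_k)$ by at most $2\epsilon_k$. Hence $\|f\|\ge R-2\epsilon_k>0$ and
$$\big|g^T(\tilde w-x_k)-\|f\|\big|\le2\epsilon_k .\tag{18}$$
Thus one call yields one linear measurement of the state, accurate to the noise level. The new center minimizes the nonnegative quadratic
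$$x\mapsto\|x-w\|_{P^{-1}}^2+\big(g^T(\tilde w-x)-\|f\|\big)^2,$$
whose quadratic part has matrix $\hat P^{-1}$. Its value at $x_k$ is at most $\varsigma_k^2+4\epsilon_k^2\le\beta\varsigma_k^2$. This proves (15) after the update.

Next, (18) and $R\ge8\epsilon_k$ give $g^T(\tilde w-x_k)\ge R/2$. Before the update, $\|\tilde w-x_k\|_{P^{-1}}\le3\varsigma_k$. The Cauchy–Schwarz inequality then gives $g^TPg\ge\lambda_1(P)/36$. Since $\|g\|\le\kappa$, Lemma 3 applies to every correction.

*Prediction.* After the $d$ corrections, output $w_k=w$. With $J=F_k'(w)$, set
$$w\leftarrow F_k(w),\qquad P\leftarrow\beta^4[JPJ^T].$$
The Taylor remainder is at most $\gamma R^2/2\le\varsigma_k/n$. So the new error is at most $\beta\varsigma_k\le\beta^2\varsigma_{k+1}$ in the norm defined by $[JPJ^T]^{-1}$. This preserves (15). Each eigenvalue $\lambda_i(P)$ grows by a factor of at most $\beta^4L^2$.

*The peak gain.* Let $a_i^t=\log\lambda_i(P)$ just after call $t$, with $a_i^t=0$ for $t\le0$ or $i>n$. By Lemma 3,
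$$a_i^t\le a_{i+1}^{t-1}+\Lambda_t+\eta_i^t,\qquad\eta_i^t\ge0,\qquad\sum_i\eta_i^t\le\bar\eta .\tag{19}$$
Here $\Lambda_t=5/n+2\log L$ if a prediction immediately precedes call $t$, and $\Lambda_t=5/n$ otherwise. Iterating (19) at most $n$ times gives
$$a_i^t\le2\Big(\frac nd+1\Big)\log L+5+\sum_{j=0}^{n-i}\eta_{i+j}^{t-j},$$
where terms with $t-j\le0$ are zero.

Sum this inequality over $i\le M:=\lceil\sqrt n\,\rceil$. Each excess $\eta$ from the last $n$ calls occurs at most once, and $a_i^t$ decreases in $i$. Hence
$$a_M^t\le2\Big(\frac nd+1\Big)\log L+5+\frac{n\bar\eta}M .$$
Applying (19) another $M-1$ times gives
$$a_1^t\le a_M^{t-M+1}+M(2\log L+5+\bar\eta)\le\frac{2n}d\log L+C\sqrt n .$$

It follows that $R\le\Gamma\epsilon_k$ at every step, with $\Gamma=L^{n/d}e^{C\sqrt n}$. This bound does not depend on $\delta$, and it uses (16) only at earlier steps. Choose $\delta$ so that $3\Gamma\delta\le R_0$ and $\frac92\gamma\Gamma^2\delta\le1/n$. Then (16) holds at all steps by induction. Since $\epsilon_k=\epsilon$ for large $k$, (7) follows.

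*The average gain.* By Lemma 3, a correction changes $\log\det P$ by at most $-\log\lambda_1(P)+\bar\eta+1$. By Horn's inequality, Assumption 4 and $P\succeq I$,
$$\det[JPJ^T]=\max_{0\le j\le n}\prod_{i\le j}\sigma_i(JP^{1/2})^2\le e^{2S}\det P .$$
So a prediction increases $\log\det P$ by at most $2S+4$.

The quantity $\log\det P$ starts at zero and stays nonnegative. Therefore the average of $\log\lambda_1(P)$, taken just before each of the first $dK$ calls, is at most $2S/d+C$. A correction multiplies $\lambda_1(P)$ by at most $\beta$. Hence the same bound, with a larger $C$, holds for the average at the output times. Finally, $G_k\le8\sqrt{n\lambda_1(P)}$ for large $k$, which gives (6). ∎

We now discuss the consequences and the scope of the theorem.

- **The optimal gain.** For $d<d^*$ and a bounded horizon, (4) and (6) determine the optimal geometric-mean gain as $e^{S/d}$, within a factor $O(\sqrt n)$. Each call is worth one scalar measurement, and the volume balance familiar from [7], [9] then sets the error.

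- **A discontinuous transition.** Let $S=n\log L$, and let the horizon be $o(n)$ and, when $d>d^*$, at least the constant in (i). Let $G_n^*$ be the infimum, over observers and $\delta$, of the worst-case value of $\limsup_kG_k$. Then
$$\frac{\log G_n^*}n\to\frac{\log L}d\quad\text{if }d<d^*,\qquad\qquad\sup_nG_n^*<\infty\quad\text{if }d>d^* .$$
The exponent exceeds $\log(1/\rho)$ however close $d$ is to $d^*$ from below.

- **Slow variation.** In (ii), the bound $\nu$ affects only the constants. For any fixed $\nu>0$, the threshold and the leading term are unchanged.

- **Limitations.** The case $d=d^*$ is not decided, and the constants in (i) and (ii) deteriorate near it. The observer in (iii) uses the Jacobian of the dynamics at no charge, and for nonlinear systems its radius $\delta$ may be exponentially small in $n$. For unlimited horizon, we determine the leading term only between $S/(3d)$ and $S/d$.

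**Relation with the IPG observer:** By (5), the hard systems have square Jacobians with $\|I-\alpha H_k'\|\le\rho$ for $\alpha=1-\rho$. This is the type of contraction property on which [1] relies. So the quantity $\log L/\log(1/\rho)$ in the sufficient condition of [1] is also a barrier for every observer of Definition 1.

The full update (3) escapes the barrier because it uses $n$ Jacobian products per iteration. A version that uses a fixed number $j$ of products does not. Indeed, suppose that the first stage of a call returns products with $j$ simultaneously chosen vectors. Include all of them in (R1) and replace $3D$ by $(j+2)D$. Part 2 then gives (4) with $j+2$ in place of $3$, and with $C$ depending on $j$.

**Relaxing determinism and worst-case noise:** Part 2 tailors the system and the noise to the observer. We now show that the threshold does not rely on this. We first need a static lower bound that remains valid for a number of queries proportional to the dimension.

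**Lemma 4.** Let $Q$ be a uniformly random $r\times r$ orthogonal matrix, $y$ a fixed unit vector, $r\ge20$ and $t\le r/10$. Suppose that a randomized algorithm makes fewer than $t$ adaptive products with each of $Q$ and $Q^T$, with the two types in a fixed order, and outputs $\hat z$. With probability at least $3/4$,
$$\|\hat z-(I-\rho Q)^{-1}y\|\ge\tfrac17\sqrt{1-\rho^2}\;\rho^te^{-2t^2/r}.$$

*Proof.* Fix the algorithm's random choices, and append a product with $Q$ so that finally $\hat z\in\mathcal U$. We may assume that each query is a unit vector $a\perp\mathcal U$ with answer $b=Qa$, or a unit vector $b\perp Q\mathcal U$ with answer $a=Q^Tb$. Let $\mathcal K=\operatorname{span}(y)+\mathcal U+Q\mathcal U$.

We maintain a vector $s\in\mathcal K$, initially $y$, such that
$$s^Ty=1,\qquad s\perp(I-\rho Q)\mathcal U .\tag{20}$$
Let $\phi=\operatorname{dist}(s,\mathcal U)$. By (20), the projection of $s$ on $\mathcal U$ has $\rho$ times the norm of its projection on $Q\mathcal U$. Hence
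$$\operatorname{dist}(s,Q\mathcal U)\le\phi,\qquad(1-\rho^2)\|s\|^2\le\phi^2 .\tag{21}$$

Suppose that $j$ queries have been made. By Lemma 2, the next answer $\xi$ is uniform on the unit sphere of a space of dimension $r-j$. Let $\xi^\perp$ be its component orthogonal to $\mathcal K$ and to the query. This component is the projection of $\xi$ on a subspace of dimension $f\ge r-2j-2$. Writing $\xi$ as a normalized Gaussian vector, and using (21), we obtain
$$\mathbb E\frac1{\|\xi^\perp\|^2}=\frac{r-j-2}{f-2},\qquad\mathbb E\frac{s^T\xi}{\|\xi^\perp\|^2}=0,\qquad\mathbb E\frac{(s^T\xi)^2}{\|\xi^\perp\|^2}\le\frac{\phi^2}{f-2}.$$

We restore (20) by adding $\eta\,\xi^\perp/\|\xi^\perp\|$ to $s$. For a product with $Q$, the required coefficient and the new distance satisfy
$$\eta=\frac{s^Ta-\rho s^Tb}{\rho\|\xi^\perp\|},\qquad\phi_+^2=\phi^2-(s^Ta)^2+\eta^2 .$$
For a product with $Q^T$, they satisfy
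$$\eta=\frac{\rho s^Tb-s^Ta}{\|\xi^\perp\|},\qquad\phi_+^2=\phi^2-\rho^2(s^Tb)^2+\eta^2 .$$
Both $|s^Ta|$ and $|s^Tb|$ are at most $\phi$. So the conditional expectation of $\phi_+^2$ is at most $\frac{r-j-1}{r-2j-4}\,\phi^2$ in the second case, and at most $\rho^{-2}$ times this in the first.

For $j<2t$, we have $r-2j-4\ge r/2$. At the end, therefore,
$$\mathbb E\phi^2\le\rho^{-2t}\exp\Big(\frac2r\sum_{j<2t}(j+3)\Big)\le\rho^{-2t}e^{4t^2/r+1}.$$
By (20), $s^T\big(y-(I-\rho Q)\hat z\big)=1$, so the error is at least $1/(2\|s\|)$. Markov's inequality, (21) and $4\sqrt e<7$ give the claim. ∎

**Theorem 2.** Let $d<d^*$. There are constants $c,C>0$, depending only on $L,\kappa,d$, with the following property. For every $S\ge C$ and $\sigma>0$, there are an integer $T\le CS$ and a random affine system in $\Sigma$, with $N=1$, $p=n$ and $\|x_0\|\le C\sigma$. Under independent noise $V_k\sim\mathcal N(0,\sigma^2I)$, every randomized observer with budget $d$, unlimited horizon and initial estimate $0$ satisfies
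$$\Pr\big(\|w_k-x_k\|\ge\sigma e^{cS}\big)\ge\tfrac12,\qquad k=T-1,\,2T-1,\dots$$
The observer may know $\sigma$. The probability is over the system, its initial state and inputs, the noise, and the observer's random choices.

*Proof.* Let $r$ and $\Pi$ be as in Part 2, and put $\Delta=\log(\rho L^{1/d})>0$. Let $T$ be the largest integer such that
$$t:=dT+2\le r\min\{\Delta/4,\,1/10\}.$$
Take independent uniformly random orthogonal matrices $Q_0,Q_1,\dots$ on $\mathbb R^r$, extended by zero to $\mathbb R^n$. Fix a unit vector $y\in\mathbb R^r$, and let $z_j=(I-\rho Q_j)^{-1}y$, so that $\|z_j\|\le\kappa$. For $jT\le k<(j+1)T$, set
$$H_k(x)=\frac{(I-\rho Q_j)x}{1-\rho},\qquad x_k=\tau\sum_{i\ge j}L^{k-iT}z_i,\qquad\tau=\frac{\sigma\sqrt{L^2-1}}{2\kappa^2}.$$
This bounded trajectory satisfies $x_{k+1}=L\Pi x_k+u_k$. The input is $u_k=-\tau L^Tz_j$ for $k=(j+1)T-1$, and zero otherwise. The system belongs to $\Sigma$.

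Fix $j$ and condition on all $Q_i$ with $i\ne j$. Before instant $jT$, the matrix $Q_j$ affects the observer only through the terms $\tau L^{k-jT}H_k'z_j$ in the data. Stacked together, these terms have norm at most $\tau\kappa^2/\sqrt{L^2-1}=\sigma/2$. By Pinsker's inequality, deleting them changes the law of the data by at most $1/4$ in total variation, for each value of $Q_j$.

After this deletion, the observer can be simulated through instant $k=(j+1)T-1$ with $dT+1$ products with $Q_j$ and $dT$ products with $Q_j^T$. Indeed, during block $j$ the vector $H_k'z_j=y/(1-\rho)$ is known. The rest of $x_k$ is a multiple of one known vector, which accounts for the extra product.

The output $w_k$ at that instant determines an estimate $\hat z$ with $\|w_k-x_k\|=\tau L^{T-1}\|\hat z-z_j\|$. By Lemma 4, in the original experiment and with probability at least $3/4-1/4$,
$$\|w_k-x_k\|\ge C^{-1}\sigma\,e^{t\Delta-2t^2/r}\ge C^{-1}\sigma\,e^{t\Delta/2}.$$
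For large $S$, the integer $t$ is at least a fixed multiple of $S$. The claim follows. ∎

For affine systems, (8) has no remainder. So for $d>d^*$, the observer of Part 1 has asymptotic mean error at most $C\sqrt n\,\sigma$ on these systems under the same noise. The threshold is therefore the same in the stochastic setting. We do not claim that the constant $c$ is optimal.

## IV. Conclusion

We determined the local worst-case trade-off between computation and noise amplification for deterministic, bounded-horizon observers with known dynamics and a costly time-varying observability mapping. With more than $d^*$ iterations per sample and a sufficiently long fixed horizon, the optimal gain is bounded independently of the dimension. With fewer, its logarithm equals the entropy divided by the number of iterations, in time average and up to $O(\log n)$, whatever preconditioner is used. The threshold also holds for randomized observers under white noise. The exact exponent for randomized observers and for unlimited horizon remains open.
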